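# The Speed of the Active Set and the Condition Number of the Schiela–Ulbrich Preconditioner for Parabolic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Semismooth Newton systems for control constrained parabolic tracking problems can be preconditioned by one damped forward and one damped backward solve. In terms of the regularization parameter $\alpha$, Ulbrich bounded the condition number by $O(\alpha^{-1/2})$ for all active sets and by $O(\alpha^{-1/4})$ for regular cylinder-like ones. We ask which feature of the motion of the active set determines the rate. We work in function space with a Lipschitz diffusion coefficient. The active set is fixed and bounded by a smooth space-time interface that avoids the lateral boundary and is transversal to the initial and final time. Up to constants and an additive logarithmic term, $\alpha^{1/4}$ times the condition number is the form bound, relative to the Laplacian, of the speed at which the active set *grows*, truncated at $\alpha^{-1/4}$. The speed of shrinking does not enter. Generic changes of topology preserve the order $\alpha^{-1/4}$ in two or more space dimensions. In one dimension, a generic merging of two active intervals costs exactly one logarithm. Every exponent between $1/4$ and $1/2$ occurs.

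## 1 Introduction

This paper concerns the linear systems that arise in parabolic control problems of the form

$$
\begin{aligned}
&\min\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to}\quad u_a\le u\le u_b,\\
&Ay:=y_t-\nabla\cdot(\sigma\nabla y)+a_1\cdot\nabla y+a_0y=u\quad\text{in }\Omega_T:=(0,T)\times\Omega,
\end{aligned}\tag{1}
$$

with given initial data and homogeneous Dirichlet conditions. Here $\|\cdot\|$ is the norm of $L^2(\Omega_T)$, and $\|\cdot\|_S$ will denote that of $L^2(S)$. The symbols $\nabla$ and $D^2$ refer to the space variables.

**Assumption 1** *$\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $\sigma\in W^{1,\infty}(\mathbb R^n)$ satisfies $0<\sigma_0\le\sigma\le\sigma_1$, and $a_0$, $a_1$, $\nabla\cdot a_1$ are bounded on $\Omega_T$.*

This assumption is in force throughout. A semismooth Newton step for (1) depends on an inactive set $\mathcal I\subset\Omega_T$, whose complement $\mathcal A$ is the active set. Elimination of the state [16, Lem. 2] leaves a positive definite system for the adjoint variable, with quadratic form

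$$
(z,z)_K=\|A^*z\|^2+\alpha^{-1}\|z\|_{\mathcal I}^2 .
$$

It is posed on the space of all $z\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;H_0^1(\Omega))$ with $\nabla\cdot(\sigma\nabla z)\in L^2(\Omega_T)$ and $z(T)=0$. The same system arises if there are no bounds and the control acts only on $\mathcal I$. The preconditioner of Schiela and Ulbrich [14, 16] is

$$
(z,z)_{\hat K}=\|A^*z+\alpha^{-1/2}1_{\mathcal I}z\|^2 .
$$

Its inversion takes two parabolic solves, which are parallelized in [16] by the parareal method. We write $\kappa_\alpha$ for the condition number, that is, the ratio of the supremum and the infimum of $(z,z)_K/(z,z)_{\hat K}$.

For unconstrained problems, factorizations of this type are due to Pearson, Stoll and Wathen [10, 12]. Versions for inequality constraints are studied in [11, 13, 14]. Other preconditioners are robust in $\alpha$ but invert an operator of the same order as $K$ [3], or have bounds that are uniform in the control region but depend on $\alpha$ [5]. For parabolic problems, Ulbrich [16] proved $\kappa_\alpha=O(\alpha^{-1/2})$ for every $\mathcal I$. Extending the elliptic analysis of [14], he obtained $O(\alpha^{-1/4})$ when $\mathcal A$ is a bi-Lipschitz deformation of a cylinder and the Dirichlet problem on $\mathcal A$ has additional regularity. Such a set moves at bounded speed and never changes its topology. Other sets are left open in [16].

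We ask what $\kappa_\alpha$ measures when the active set moves. Let $\mathcal I=\{\psi>0\}$, with interface $\Gamma=\{\psi=0\}$. The largest speed at which the active set advances over a point $x$ is

$$
v(x)=\sup_{t:\,(t,x)\in\Gamma}\frac{(-\psi_t)_+}{|\nabla\psi|}(t,x)\in[0,\infty],
$$

where $0/0=0$ and $\sup\emptyset=0$. For a function $w\ge0$ on $\Omega$ let

$$
\Lambda(w)=\sup_{0\ne\varphi\in H_0^1(\Omega)}\frac{\int_\Omega w\varphi^2}{\int_\Omega|\nabla\varphi|^2},
\qquad
\Lambda_\alpha=\Lambda\big(\min\{v,\alpha^{-1/4}\}\big).
$$

By Maz'ya's theorem [7, Ch. 2], $\Lambda(w)$ agrees within a factor $4$ with the supremum of $\int_Fw/\operatorname{cap}(F,\Omega)$ over compact sets $F\subset\Omega$. For a fixed smooth interface as in Assumption 2 below and small $\alpha$, our main result is

$$
c\,\max\big\{1,\ \Lambda_\alpha-C|\log\alpha|^{3/2}\big\}\ \le\ \alpha^{1/4}\kappa_\alpha\ \le\ C\,(1+\Lambda_\alpha). \tag{2}
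$$

No restriction is placed on the number or the degeneracy of the changes of topology. It follows that both exponents in [16] are sharp, and that the smaller one is the generic one. Reflecting an active set in time can change the order from $\alpha^{-1/4}$ to $\alpha^{-1/2}$.

The factor $A^*+\alpha^{-1/2}1_{\mathcal I}$ is a volume penalization [1] of the Dirichlet problem on $\mathcal A$. One-sided conditions are familiar in the theory of such problems. The control of the time derivative on expanding domains, which we use in Theorem 1, is classical; see for example [4]. Olshanskii and Reusken [8, 9] treat discretization and well-posedness across changes of topology, in [8] under a one-sided bound on the normal velocity. To our knowledge, no estimate like (2) is available for the penalized problem.

Section 2 reduces $\kappa_\alpha$ to the norm of a resolvent and treats shrinking sets and Lipschitz interfaces. Section 3 proves (2). Section 4 computes the order of $\kappa_\alpha$ for generic and for degenerate interfaces, and Section 5 concludes.

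## 2 The preconditioner for shrinking active sets

### 2.1 Reduction to a resolvent estimate

Constants $c,C>0$ are independent of $\alpha$, and $\asymp$ means equality up to such constants. In all proofs we use the time $s=T-t$ of the adjoint equation, keeping the names of sets and functions. Set

$$
\varepsilon=\alpha^{1/4},\qquad V=\varepsilon^{-2}1_{\mathcal I},\qquad P=\partial_s-\nabla\cdot(\sigma\nabla).
$$

Let $Z$ be the space of Section 1, so that now $z=0$ at $s=0$. Let $G=(P+V)^{-1}$ and $G_0=P^{-1}$, which map $L^2(\Omega_T)$ onto $Z$. By the maximum principle, $G$ preserves positivity and decreases as $V$ increases. In particular $|Gq|\le G|q|\le G_0|q|$. We define

$$
\gamma=\sup_{q\neq0}\frac{\|VGq\|^2}{\|q\|^2}.
$$

**Lemma 1.** *We have $\kappa_\alpha\asymp1+\gamma$, uniformly in the measurable set $\mathcal I$.*

*Proof.* Let $\hat\gamma=\sup\|Vz\|^2/(z,z)_{\hat K}$. As in [16, Lem. 3], the inequalities $\frac12(z,z)_{\hat K}\le(z,z)_K\le2(z,z)_{\hat K}+3\|Vz\|^2$ give $\kappa_\alpha\le4+6\hat\gamma$. The supremum of $(z,z)_K/(z,z)_{\hat K}$ is at least $\hat\gamma$. The infimum is at most $1$, as a sequence with $\|A^*z_k\|=1$ and $\|z_k\|\to0$ shows. Hence $\kappa_\alpha\ge\max\{1,\hat\gamma\}$.

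Since $V\ge0$, the energy estimate bounds $\|z\|+\|\nabla z\|$ by $C\|(A^*+V)z\|$ and also by $C\|(P+V)z\|$. The difference $A^*-P$ is of first order with bounded coefficients. Thus these two norms are uniformly equivalent, and $\hat\gamma\asymp\gamma$. □

We will localize by means of two observations. For a fixed smooth function $\chi$, the energy estimate gives

$$
\|(P+V)(\chi z)\|+\|\nabla(\chi z)\|\le C\|(P+V)z\|. \tag{3}
$$

If $V$ is constant on the support of $z\in Z$, testing with $z$ gives

$$
\|Vz\|\le\|(P+V)z\|. \tag{4}
$$

### 2.2 An explicit estimate

The first theorem concerns active sets that only shrink. No regularity of their cross sections is required.

**Theorem 1.** *Let $\mathcal I=\{(t,x)\in\Omega_T:t>h(x)\}$, where $h$ is Lipschitz with constant $\ell>0$. Then*

$$
\gamma\le1+\tfrac32\sqrt{\sigma_1}\,\ell\,\alpha^{-1/4}.
$$

*Proof.* We have $\mathcal I=\{s<\tau(x)\}$ with an $\ell$-Lipschitz function $\tau$, and may assume $0\le\tau\le T$. It suffices to consider $z=Gq$ with $q\ge0$. Note that $z(\cdot,x)$ is continuous for almost every $x$. Testing $(P+V)z=q$ with $z_s$ gives

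$$
\|z_s\|^2+\frac1{2\varepsilon^2}\int_\Omega z(\tau(x),x)^2\,dx\le(q,z_s)\le\|z_s\|^2+\tfrac14\|q\|^2 . \tag{5}
$$

Next we transfer this trace bound to earlier times. For $\theta>0$ write $z^\theta(s)=z(s-\theta)$, extended by zero, and similarly $q^\theta$ and $V^\theta$. Since $V$ is nonincreasing in $s$,

$$
(P+V)z^\theta=q^\theta+(V-V^\theta)z^\theta\le q^\theta .
$$

Thus $0\le z^\theta\le Gq^\theta$. Applying (5) to $Gq^\theta$ we find $\int_\Omega z(\tau(x)-\theta,x)^2dx\le\frac12\varepsilon^2\|q\|^2$. Integration over $\theta$ yields, for the layer $S=\{\tau-\delta<s<\tau\}$,

$$
\|z\|_S^2\le\tfrac12\delta\varepsilon^2\|q\|^2 .
$$

Choose $\delta=\sqrt{\sigma_1}\,\ell\varepsilon$ and $\eta=\min\{1,(\tau-s)_+/\delta\}$. Then $\eta_s\le0$ and $\sigma|\nabla\eta|^2\le\varepsilon^{-2}1_S$. Testing with $\eta^2z$ therefore gives

$$
\varepsilon^{-2}\|\eta z\|^2\le\|q\|\,\|\eta z\|+\varepsilon^{-2}\|z\|_S^2 ,
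$$

whence $\|\eta z\|^2\le\varepsilon^4\|q\|^2+2\|z\|_S^2$. We conclude that

$$
\|z\|_{\mathcal I}^2\le\|\eta z\|^2+\|z\|_S^2\le\big(\varepsilon^4+\tfrac32\delta\varepsilon^2\big)\|q\|^2 .\qquad\square
$$

### 2.3 Moving frames

An active set that grows at finite speed shrinks, locally, for an observer who moves fast enough. This extends Theorem 1 at a cost that depends on the velocity $X$ of the observer.

**Lemma 2.** *Let $Q=J\times B$ with an open interval $J\subset(0,T)$ and an open ball $B\Subset\Omega$. Suppose that $\mathcal I\cap Q=\{\psi>0\}$, where $\psi$ is Lipschitz on $Q$ and*

$$
\psi_s+X\cdot\nabla\psi\le-1,\qquad|\nabla\psi|\le\ell
$$

*for a constant vector $X$. Then every $z\in Z$ that vanishes outside $Q$ satisfies*

$$
\|Vz\|^2\le C(1+\ell/\varepsilon)\,N^2,\qquad N:=\|(P+V)z\|+(1+|X|)\|\nabla z\|,
$$

*where $C$ depends only on $\sigma$.*

*Proof.* Write $\tilde z(s,y)=z(s,y+sX)$, and similarly for other functions. The image $\tilde Q$ of $Q$ is open and convex, and $\tilde\psi_s\le-1$ on it. We may assume that $\mathcal I\cap Q\neq\emptyset$. The function

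$$
\tau(y)=\sup\{s'-\ell|y-y'|:\ (s',y')\in\tilde Q,\ \tilde\psi(s',y')>0\}
$$

is $\ell$-Lipschitz on $\mathbb R^n$. For two points of $\tilde Q$ with $s\le s'$ we have $\tilde\psi(s,y)\ge\tilde\psi(s',y')+s'-s-\ell|y-y'|$. Hence $\{\tilde\psi>0\}=\{s<\tau\}\cap\tilde Q$. With $q=(P+V)z$ we obtain, on a large spatial ball,

$$
\tilde z_s-\nabla\cdot(\tilde\sigma\nabla\tilde z)+\varepsilon^{-2}1_{\{s<\tau\}}\tilde z=\tilde q+X\cdot\nabla\tilde z .
$$

Here $\tilde z\in L^2(0,T;H^2)$ by interior regularity. We test with $\tilde z_s$. The potential contributes a nonnegative term as in (5), and $|\tilde\sigma_s|\le C|X|$. Therefore $\|\tilde z_s\|\le CN$. Dividing the equation by $\tilde\sigma$ now gives

$$
\tilde z_s-\Delta\tilde z+(\tilde\sigma\varepsilon^2)^{-1}1_{\{s<\tau\}}\tilde z=F,\qquad\|F\|\le CN .
$$

By comparison, $|\tilde z|$ is bounded by the solution with source $|F|$ and potential $(\sigma_1\varepsilon^2)^{-1}1_{\{s<\tau\}}$. Theorem 1 for the heat operator, whose constant does not depend on the domain, finishes the proof. □

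**Corollary 1.** *Suppose that the closure of the interface lies in $[0,T]\times\Omega$. Suppose also that near each of its points, after a rotation of space, $\mathcal I$ has the form $\{x_n>h(t,x_1,\dots,x_{n-1})\}$ or $\{t>h(x)\}$ with a Lipschitz function $h$. Then $\kappa_\alpha\le C\alpha^{-1/4}$ for $\alpha\le1$.*

*Proof.* Use a fixed partition of unity and (3). Away from the interface apply (4). Near it apply Lemma 2, with $X=-(1+\operatorname{Lip}h)e_n$ in the first case and $X=0$ in the second. □

For such interfaces the regularity hypothesis of [16, Assumption 4] on the Dirichlet problem is thus not needed.

## 3 A two-sided estimate of the condition number

We now allow the active set to grow at infinite speed.

**Assumption 2** *$\mathcal I=\{\psi>0\}\cap\Omega_T$, where $\psi$ does not depend on $\alpha$ and belongs to the parabolic Hölder space $C^{1+\beta/2,\,2+\beta}([0,T]\times\mathbb R^n)$, $0<\beta<1$. The set $\Gamma=\{\psi=0\}\cap\overline{\Omega_T}$ is nonempty and does not meet $[0,T]\times\partial\Omega$. At every point of $\Gamma$ where $\nabla\psi=0$ we have $\psi_t\ne0$ and $0<t<T$.*

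Thus $\psi_s$ and $D^2\psi$ are bounded and $\beta$-Hölder continuous for the parabolic distance $d=|x-x'|+|s-s'|^{1/2}$, and $\nabla\psi$ is $(1+\beta)/2$-Hölder continuous in time. This is the regularity that Schauder theory gives for adjoint states with smooth data.

*Remark 1.* Every such set is, up to a null set, the inactive set at the solution of a problem (1), for all $\alpha$ simultaneously. Take $u_a=-\psi$ and a large constant $u_b$, and let $y_d$ be the state of $\bar u=\max\{u_a,0\}$. Then $\bar u$ minimizes both terms of the objective.

The points of infinite growth speed form the compact set

$$
\Gamma_\infty=\{p\in\Gamma:\ \nabla\psi(p)=0,\ \psi_s(p)>0\}\subset\Omega_T .
$$

We scale $\psi$ so that $\psi_s\ge2$ on $\Gamma_\infty$. Let $M\ge1$ bound $|\psi_s|$, $|D^2\psi|$ and their Hölder constants.

Each $p_0=(s_0,x_0)\in\Gamma_\infty$ has a neighborhood $J\times B_0\Subset\Omega_T$, with $B_0$ a ball centered at $x_0$, in which $\psi_s\ge1$ and $\mathcal I=\{s>\tau(x)\}$. Here $\tau$ is Lipschitz and takes values in a compact subset of $J$. Let $\omega$ be a concentric ball of at most half the radius, to be fixed in Lemma 7. We call $J\times\omega$ a *chart*, and put

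$$
r(x)=\varepsilon+|\nabla\psi(\tau(x),x)|,\qquad x\in B_0 .
$$

Since $|\tau(x')-\tau(x)|\le|\psi(\tau(x),x')|$, Taylor's formula gives

$$
|\tau(x')-\tau(x)|\le r(x)|x-x'|+M|x-x'|^2,\qquad r(x')\le C\big(r(x)+|x-x'|\big). \tag{6}
$$

Finitely many charts cover $\Gamma_\infty$, and the growth speed is bounded on the rest of $\Gamma$. Hence

$$
\max_i\frac{1_{\omega_i}}{r_i}\ \le\ \min\{v,\varepsilon^{-1}\}\ \le\ C+C\sum_i\frac{1_{\omega_i}}{r_i}. \tag{7}
$$

From now on $\varepsilon$ is assumed to be sufficiently small.

### 3.1 The upper bound

The spatial quantity $\Lambda$ enters through a maximal inequality. Its proof uses the linearization device of Kolmogorov, Seliverstov and Plessner.

**Lemma 3.** *For bounded $w\ge0$ and $q\in L^2(\Omega_T)$,*

$$
\int_\Omega w(x)\sup_s|G_0q(s,x)|^2\,dx\le\frac{\Lambda(w)}{2\sigma_0}\|q\|^2 .
$$

*Proof.* Let $k_\theta\ge0$ be the Dirichlet heat kernel of $H=-\nabla\cdot(\sigma\nabla)$. For a measurable $\tau:\Omega\to[0,T]$ with finitely many values, put $Sq(x)=w(x)^{1/2}G_0q(\tau(x),x)$. By the semigroup property, $SS^*$ has the kernel

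$$
\tfrac12\,w(x)^{1/2}w(x')^{1/2}\int_{|\tau(x)-\tau(x')|}^{\tau(x)+\tau(x')}k_\theta(x,x')\,d\theta .
$$

This is dominated by the kernel of $\frac12w^{1/2}H^{-1}w^{1/2}$, an operator of norm at most $\Lambda(w)/(2\sigma_0)$. Let $\tau(x)$ maximize $|G_0q(\cdot,x)|$ over a finite set of times, and let that set increase to a dense one. □

**Lemma 4.** *Let $R=\varepsilon+|\nabla\psi|+|\psi|^{1/2}$. If $z=Gq$ is supported in a fixed compact subset of a chart $J\times\omega$, then*

$$
\varepsilon\|Vz\|^2\le C\|q\|^2+C\int_{\Omega_T}R^{-3}z^2\le C\big(1+\Lambda(1_\omega/r)\big)\|q\|^2 . \tag{8}
$$

*Proof.* For $p$ in the compact set, let $Q(p)$ be the cylinder centered at $p$ with radius $\lambda R(p)$ and half-length $(\lambda R(p))^2$. For a small fixed $\lambda$ it lies in the chart, and on it

$$
|\nabla\psi-\nabla\psi(p)|\le R(p)/6,\qquad|\psi-\psi(p)|^{1/2}\le R(p)/6 .
$$

So $R$ is slowly varying. The Whitney construction [6, Sect. 1.4] provides cylinders $Q_j=Q(p_j)$ of bounded overlap and a partition of unity $\chi_j$ on the compact set. Each $\chi_j$ is supported in the concentric cylinder of half the size, and

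$$
|\nabla\chi_j|^2+|D^2\chi_j|+|\partial_s\chi_j|\le CR_j^{-2},\qquad R_j:=R(p_j)\le C .
$$

Since $V\ge0$, Caccioppoli's inequality holds uniformly and gives

$$
\|(P+V)(\chi_jz)\|+R_j^{-1}\|\nabla(\chi_jz)\|\le CN_j,\qquad N_j:=\|q\|_{Q_j}+R_j^{-2}\|z\|_{Q_j}.
$$

We claim that $\|V\chi_jz\|^2\le C(R_j/\varepsilon)N_j^2$. Note that $R_j\ge\varepsilon$, and that one of three cases occurs.

1. If $\varepsilon\ge R_j/3$, then $V\le9R_j^{-2}$, which suffices.
2. If $|\psi(p_j)|^{1/2}\ge R_j/3$, then $V$ is constant on $Q_j$, and (4) applies.
3. If $|\nabla\psi(p_j)|\ge R_j/3$, let $e$ be the direction of $\nabla\psi(p_j)$. On $Q_j$ we have $e\cdot\nabla\psi\ge R_j/6$ and $|\nabla\psi|\le2R_j$. Lemma 2 applies with $X=-6(M+1)e/R_j$ and $\ell=2R_j$.

Summation over $j$ gives the first inequality in (8).

In the chart, $|\psi(s,x)|\ge|s-\tau(x)|$ and $r(x)\le\varepsilon+|\nabla\psi(s,x)|+C|s-\tau(x)|^{1/2}$. Thus

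$$
R(s,x)\ge c\big(r(x)+|s-\tau(x)|^{1/2}\big), \tag{9}
$$

and $\int_JR(s,x)^{-3}ds\le C/r(x)$. Since $|z|\le G_0|q|$, Lemma 3 gives the second inequality. □

### 3.2 The lower bound

Every interface has a boundary layer that forces the order $\alpha^{-1/4}$.

**Lemma 5.** *Under Assumption 2 we have $\varepsilon\gamma\ge c$.*

*Proof.* There is a point $p\in\Gamma\cap\Omega_T$ with $\nabla\psi(p)\ne0$. Indeed, if $\Gamma$ meets $s=0$ or $s=T$, take a nearby point of $\Gamma$. Otherwise take a point where $x_1$ is maximal on $\Gamma$. We work in a small fixed neighborhood of $p$.

The function $\sqrt\sigma|\nabla\psi|$ is Lipschitz for the parabolic distance. Mollifying it at the parabolic scale $\varepsilon$ and multiplying by $\varepsilon$, we obtain a function $m\asymp\varepsilon$ with

$$
\big|m-\varepsilon\sqrt\sigma|\nabla\psi|\big|\le C\varepsilon^2,\qquad|\nabla m|\le C\varepsilon,\qquad|m_s|+|D^2m|\le C .
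$$

Let $F(y,m)=m-y$ for $y\le0$ and $F(y,m)=me^{-y/m}$ for $y>0$. The first derivatives of $F$ are continuous and bounded, and the second derivatives are $O(1/m)$. For $w=F(\psi,m)$ the chain rule gives

$$
(P+V)w=Vw\,\big(1-\varepsilon^2\sigma|\nabla\psi|^2/m^2\big)+O(1)=O(1).
$$

Multiplication by a fixed cutoff function that equals $1$ near $p$ produces $z\in Z$ with $\|(P+V)z\|\le C$. We have $z\ge c\varepsilon$ on a subset of $\{0<\psi<\varepsilon\}$ of measure at least $c\varepsilon$. Hence $\|Vz\|^2\ge c/\varepsilon$. □

To detect $\Lambda_\alpha$ we bound the kernel $g(s,x;s',y)\ge0$ of $G$ from below. Let $\xi$ be the diffusion on $\mathbb R^n$ generated by $\nabla\cdot(\sigma\nabla)$, and let $k^0_\theta$ be its transition density. We use the following standard estimates [2, 15]:

$$
c\,\theta^{-n/2}e^{-C|x-y|^2/\theta}\le k^0_\theta(x,y)\le C\theta^{-n/2}e^{-c|x-y|^2/\theta}, \tag{10}
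$$

$$
\mathbb P\Big(\sup_{\theta'\le\theta}|\xi_{\theta'}-\xi_0|\ge\lambda\sqrt\theta\Big)\le Ce^{-c\lambda^2}. \tag{11}
$$

The lower bound in (10) also holds for the Dirichlet kernel of a ball of radius $\rho$, if $\theta\le\rho^2$ and $x,y$ lie within $3\rho/4$ of the center. By the Feynman–Kac formula, $g(s,x;s-\theta,\cdot)$ is the density of $\xi_\theta$ when the path starts at $x$, is killed on $\partial\Omega$, and is killed at the rate $V(s-\theta',\xi_{\theta'})$.

In a chart we set

$$
L=\log(1/\varepsilon),\qquad\delta=L^{-\beta/6},\qquad E=\{x\in\omega:\ D^2\psi(\tau(x),x)\le\delta\,\mathrm{Id}\}.
$$

The next lemma shows that, over $E$, the curvature of the interface does not shield it from distant sources.

**Lemma 6.** *There are constants $N,\theta_0,c>0$, independent of the radius of $\omega$, such that for $x\in E$ and $r=r(x)$*

$$
g(s,x;\tau(x)-\theta,y)\ge c\,\frac\varepsilon r\,\theta^{-n/2}
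$$

*whenever $0<s-\tau(x)<\varepsilon r/M$, $Nr^2\le\theta\le\theta_0$ and $|y-x|\le\sqrt\theta$.*

*Proof.* Fix $\theta$ and $y$, and write $U=g(\cdot,\cdot\,;\tau(x)-\theta,y)$ and $\theta_1=Nr^2/2$. For small $\theta_0$, all sets used below lie in $J\times B_0$.

*Step 1. We show that $U(\tau(x)-\theta_1,x')\ge c\,\theta^{-n/2}$ for $|x'-x|\le2r$.* Since $x\in E$ and $\psi_s\ge1$,

$$
\psi(\tau(x)-\theta',x+h)\le-\theta'+r|h|+\delta|h|^2+M|h|^{2+\beta}.
$$

Hence $V(\tau(x)-\theta',x+h)=0$ whenever

$$
|h|<b(\theta'):=\min\Big\{\frac{\theta'}{3r},\ \Big(\frac{\theta'}{3\delta}\Big)^{1/2},\ \Big(\frac{\theta'}{3M}\Big)^{1/(2+\beta)}\Big\}.
$$

For large $N$ and small $\theta_0$ and $\varepsilon$, we have $b(\theta')\ge4\sqrt{\theta'}\ge4r$ on $[\theta_1,\theta_0]$.

Start $\xi$ from $x'$ at the time $\theta_1$. Let $\theta_*$ be the first time $\theta'$ at which $|\xi_{\theta'}-x|=b(\theta')$. We apply (11) at the dyadic times $\theta_k=2^{k-1}\theta_1\le\theta_0$, of which there are at most $CL$. This gives

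$$
\mathbb P(\theta_*\le\theta_0)\le C\sum_ke^{-c\,b(\theta_k)^2/\theta_k}\le C\Big(e^{-cN}+Le^{-c/\delta}+e^{-c\,\theta_0^{-\beta/(2+\beta)}}\Big).
$$

The right side is as small as we wish. By the strong Markov property,

$$
U(\tau(x)-\theta_1,x')\ge k^0_{\theta-\theta_1}(x',y)-\mathbb E\big[k^0_{\theta-\theta_*}(\xi_{\theta_*},y);\ \theta_*<\theta\big].
$$

The first term is at least $c\,\theta^{-n/2}$ by (10). In the second, either $\theta_*\le\theta/2$ or $|\xi_{\theta_*}-y|\ge\sqrt\theta$. In both cases the integrand is at most $C\theta^{-n/2}$. These two constants depend only on $\sigma$ and $n$, so the claim follows. We fix $N\ge6M$ and $\theta_0$ accordingly.

*Step 2. We approach the interface through a ball.* Let $a=\nabla\psi(\tau(x),x)$, and choose a unit vector $e$ with $a\cdot e=-|a|$. Let $B$ be the ball with radius $\rho=r/(4M)$ and center $x_B=x+(\varepsilon+\rho)e$. It lies within distance $2r$ of $x$. Its points are $x+\varepsilon e+h$ with $|h|^2<2\rho\,e\cdot h$. Since $|a|=r-\varepsilon$,

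$$
\psi(\tau(x),x+\varepsilon e+h)\le-\varepsilon|a|+M\varepsilon^2+(\varepsilon-r/2)\,e\cdot h\le-\varepsilon r+3M\varepsilon^2 .
$$

For the last inequality, note that the term containing $h$ is positive only if $r<2\varepsilon$, and then $e\cdot h<2\rho<\varepsilon$. As $1\le\psi_s\le M$, it follows that $V=0$ on $[s_1,s_2]\times B$, where $s_1=\tau(x)-\theta_1$ and $s_2=s-3M\varepsilon^2\ge s_1$.

On this cylinder we use Hopf's barrier

$$
e^{-\mu(s'-s_1)/\rho^2}\big(e^{-\nu|x'-x_B|^2/\rho^2}-e^{-\nu}\big).
$$

It is a subsolution of $P$ for $|x'-x_B|\ge\rho/2$ if $\nu$ is large, and then in all of $B$ if $\mu$ is large. Both constants depend only on $\sigma$ and $n$. Since $s_2-s_1\le C\rho^2$, Step 1 and comparison give

$$
U(s_2,x')\ge c\,\theta^{-n/2}\operatorname{dist}(x',\partial B)/r,\qquad x'\in B .
$$

*Step 3. We cross the interface.* By Step 2, $U(s_2,\cdot)\ge c\,\theta^{-n/2}\varepsilon/r$ on a ball of radius $\varepsilon/(8M)$ that lies within distance $2\varepsilon$ of $x$. During the remaining time $3M\varepsilon^2$, the potential costs at most a factor $e^{-3M}$. Over this time, the Dirichlet heat kernel between $x$ and that ball is at least $c\,\varepsilon^{-n}$. This proves the lemma. □

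**Lemma 7.** *If the radius of $\omega$ is small enough, then $\Lambda(1_E/r)\le C\varepsilon\gamma$.*

*Proof.* For $x,x'\in E$ write $r=r(x)$, $r'=r(x')$ and $D=|x-x'|+r+r'$. Since $r(x_0)=\varepsilon$, (6) shows that $D$ is uniformly small if $\omega$ and $\varepsilon$ are small. Let $\Phi(D)$ be $1$, $\log(1/D)$ or $D^{2-n}$ for $n=1$, $n=2$ or $n\ge3$, respectively. Consider the layer

$$
S=\{(s,x):\ x\in E,\ 0<s-\tau(x)<\varepsilon r(x)/M\}\subset\mathcal I .
$$

By (6), $|\tau(x)-\tau(x')|\le CD^2$. Let $N'$ be a large constant, and consider sources $(\tau(x)-\theta,y)$ with $N'D^2\le\theta\le\theta_0/2$ and $|y-x|\le\sqrt\theta/2$. For these, Lemma 6 applies at both $(s,x)\in S$ and $(s',x')\in S$. We choose $\omega$ so small that $N'D^2\le\theta_0/4$ and $D\le1/2$. The kernel of $GG^*$ on $S\times S$ is then at least

$$
c\,\frac{\varepsilon^2}{rr'}\int_{N'D^2}^{\theta_0/2}\theta^{-n/2}\,d\theta\ \ge\ c\,\frac{\varepsilon^2}{rr'}\,\Phi(D).
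$$

For $0\le\varphi\in L^2(E)$, insert $f=(\varepsilon r)^{-1/2}\varphi\,1_S$ into $\|G^*Vf\|^2\le\gamma\|f\|^2$. The result is

$$
\int_E\int_E\frac{\Phi(D)}{\sqrt{rr'}}\,\varphi(x)\varphi(x')\,dx\,dx'\le C\varepsilon\gamma\int_E\varphi^2 . \tag{12}
$$

On the other hand, $\Lambda(1_E/r)$ is the norm of $r^{-1/2}(-\Delta)^{-1}r^{-1/2}$ on $L^2(E)$. The kernel of this operator is nonnegative and at most $C\Phi(|x-x'|)/\sqrt{rr'}$. We split it into two parts.

Where $|x-x'|\ge\min\{r,r'\}$, (6) gives $D\le C|x-x'|$. This part has norm at most $C\varepsilon\gamma$ by (12). Elsewhere $r\asymp r'$, and Schur's test bounds the norm by

$$
C\sup_x\frac1{r(x)}\int_{|h|<r(x)}\Phi(|h|)\,dh\le C .
$$

Lemma 5 absorbs this constant into $C\varepsilon\gamma$. □

Outside $E$ the interface is curved in at least one direction, and so the speed can be large only on a thin set.

**Lemma 8.** *We have $\Lambda(1_{\omega\setminus E}/r)\le CL^{3/2}$.*

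*Proof.* For $x_1\in\omega\setminus E$ there is a unit vector $e$ with $\partial_e^2\psi(\tau(x_1),x_1)>\delta$. Let $W\subset B_0$ be a cube centered at $x_1$, with an edge parallel to $e$ and with side $\rho=c\,\delta^{2/\beta}=cL^{-1/3}$. For small $c$, Hölder continuity gives $\partial_e^2\psi(\tau(x),x')\ge\delta/2$ for all $x,x'\in W$.

Let $x$ and $x'=x+he$, $h>0$, be points of $W$ at which $r\le\lambda\le1$. By (6) and the time regularity of $\nabla\psi$,

$$
\tfrac12\delta h\le\partial_e\psi(\tau(x),x')-\partial_e\psi(\tau(x),x)\le2\lambda+C(\lambda+h)^{1+\beta}\le C\lambda+C\rho^\beta h .
$$

Since $C\rho^\beta\le\delta/4$, we get $h\le C\lambda/\delta$. Thus on every segment of $W$ parallel to $e$, the set $\{r\le\lambda\}$ has length at most $C\lambda/\delta$. As $r\ge\varepsilon$, the integral of $1/r$ over the segment is at most $CL/\delta$. The one-dimensional Sobolev inequality on these segments gives

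$$
\int_W\frac{\varphi^2}r\le\frac{CL}{\delta\rho}\|\varphi\|_{H^1(W)}^2\le CL^{3/2}\|\varphi\|_{H^1(W)}^2 .
$$

The cubes centered at a maximal $\rho/2$-separated subset of $\omega\setminus E$ cover that set with bounded overlap. Summation and Poincaré's inequality complete the proof. □

### 3.3 The main result

**Theorem 2.** *Let Assumptions 1 and 2 hold. There are $c,C,\alpha_0>0$, depending on $\Omega$, $T$, the coefficients and $\psi$, such that for $0<\alpha\le\alpha_0$*

$$
c\,\alpha^{-1/4}\max\big\{1,\ \Lambda_\alpha-C|\log\alpha|^{3/2}\big\}\ \le\ \kappa_\alpha\ \le\ C\alpha^{-1/4}(1+\Lambda_\alpha).
$$

*In particular, $\kappa_\alpha\asymp\alpha^{-1/4}$ if $\Lambda(v)<\infty$, and $\kappa_\alpha\asymp\alpha^{-1/4}\Lambda_\alpha$ if $\Lambda_\alpha/|\log\alpha|^{3/2}\to\infty$.*

*Proof.* Cover $\Gamma_\infty$ by finitely many charts to which Lemma 7 applies. At each point of $\Gamma\setminus\Gamma_\infty$ there is a vector $X$ with $\psi_s+X\cdot\nabla\psi<0$. So Lemma 2 applies, with a multiple of $\psi$, in a fixed neighborhood of that point. Near every other point of $\overline{\Omega_T}$, the potential is constant and (4) applies. A fixed partition of unity, together with (3), Lemma 4 and (7), gives $\varepsilon\gamma\le C(1+\Lambda_\alpha)$.

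Conversely, $\Lambda$ is monotone and subadditive. Hence (7) and Lemmas 7 and 8 give $\Lambda_\alpha\le C\varepsilon\gamma+CL^{3/2}$. Lemmas 5 and 1 complete the proof. □

## 4 Application to changes of topology

All asymptotic statements in this section refer to $\alpha\to0$.

### 4.1 Generic interfaces

For a $C^2$ interface, invertibility of $D^2\psi$ on $\Gamma_\infty$ says that these points are nondegenerate critical points of the time coordinate on $\Gamma$. This is the generic situation. It allows components of the active set to appear and to merge, and holes in it to close.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $D^2\psi$ be invertible at every point of $\Gamma_\infty$.*

1. *If $n\ge2$, then $\kappa_\alpha\asymp\alpha^{-1/4}$.*
2. *If $n=1$ and $\psi_{xx}<0$ at some point of $\Gamma_\infty$, so that two active intervals merge, then $\kappa_\alpha\asymp\alpha^{-1/4}|\log\alpha|$.*
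3. *If $n=1$ and $\psi_{xx}>0$ at every point of $\Gamma_\infty$, so that each is the birth of an active interval, then $\kappa_\alpha\asymp\alpha^{-1/4}$.*

*Proof.* Near $p_0=(s_0,x_0)\in\Gamma_\infty$ we have $|\tau(x)-s_0|\le M|x-x_0|^2$, and thus

$$
\nabla\psi(\tau(x),x)=D^2\psi(p_0)(x-x_0)+O(|x-x_0|^{1+\beta}).
$$

So $\Gamma_\infty$ is finite, and $r\asymp\varepsilon+|x-x_0|$ in small charts. For $n\ge2$, the Hölder and Sobolev inequalities give $\Lambda(|x-x_0|^{-1})<\infty$. This proves 1.

For $n=1$ we have $\Lambda(1_\omega/r)\asymp\int_\omega r^{-1}\asymp L$. If $\psi_{xx}(p_0)<0$, then $E=\omega$ in a small chart. Lemma 7 and the upper bound of Theorem 2 prove 2.

In case 3 we improve the second inequality in (8). Let $z=Gq$, where we may assume $q\ge0$. Let $m(\rho)$ be the supremum of $z$ on $Q_\rho=\{|s-s_0|<\rho^2,\ |x-x_0|<\rho\}$. By (10), in one dimension,

$$
\int_0^{\theta}\!\!\int k^0_{\theta'}(x,y)^2\,dy\,d\theta'\le C\sqrt\theta . \tag{13}
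$$

In particular $\sup z\le C\|q\|$. Near $p_0$ we have $\psi\ge c|x-x_0|^2-M|s-s_0|$. For a large fixed $N\ge2$ and all small $\rho$, the box

$$
\{|s-s_0|\le3\rho^2,\quad N\rho\le x-x_0\le(N+1)\rho\}
$$

therefore lies in $\mathcal I$. A path starting in $Q_\rho$ spends a time at least $\rho^2$ in this box before leaving $Q_{2N\rho}$, with probability at least $c$. This follows from the lower bound for Dirichlet kernels stated after (11). The Feynman–Kac formula, stopped on leaving $Q_{2N\rho}$, and (13) now give

$$
m(\rho)\le(1-c)\,m(2N\rho)+C\rho^{1/2}\|q\|\qquad\text{for all small }\rho\ge\varepsilon .
$$

Iteration yields $z(p)\le C(\varepsilon+d(p,p_0))^\eta\|q\|$ for some $\eta\in(0,\frac12)$. By (9), $R(p)\ge c(\varepsilon+d(p,p_0))$ in the chart. The function $d(\cdot,p_0)^{2\eta-3}$ is locally integrable for $n=1$. Hence the integral in (8) is at most $C\|q\|^2$, and the proof of Theorem 2 gives 3. □

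*Remark 2.* In case 3 with $\Gamma_\infty\ne\emptyset$ we have $\Lambda_\alpha\asymp|\log\alpha|$. A logarithmic correction in the lower bound of Theorem 2 is therefore necessary. We do not claim that the power $3/2$ is optimal.

### 4.2 Degenerate interfaces

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

1. *If $\{v=\infty\}$ has positive Lebesgue measure, then $\kappa_\alpha\asymp\alpha^{-1/2}$. Otherwise $\kappa_\alpha=o(\alpha^{-1/2})$.*
2. *Let $\Gamma_\infty$ be a single point $(t_0,x_0)$, near which $\Gamma$ is the graph $t=t_0\pm|x-x_0|^m$ with a real $m>2$. Then $\kappa_\alpha$ has the following exact order.*

| | $2<m<3$ | $m=3$ | $m>3$ |
|---|---|---|---|
| $n=1$ | $\alpha^{-\frac12+\frac1{4(m-1)}}$ | $\alpha^{-\frac38}$ | $\alpha^{-\frac12+\frac1{4(m-1)}}$ |
| $n=2$ | $\alpha^{-\frac14}$ | $\alpha^{-\frac14}\log^2\frac1\alpha$ | $\alpha^{-\frac12+\frac1{2(m-1)}}\log\frac1\alpha$ |
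| $n\ge3$ | $\alpha^{-\frac14}$ | $\alpha^{-\frac14}$ | $\alpha^{-\frac12+\frac1{2(m-1)}}$ |

*Proof.* We have $\varepsilon\Lambda_\alpha=\Lambda(\min\{\varepsilon v,1\})$ and $\Lambda(w)\le C\|w\|_{L^n(\Omega)}$. By dominated convergence, $\varepsilon\Lambda_\alpha\to\Lambda(1_{\{v=\infty\}})$. Theorem 2 gives 1.

For 2, let $x_0=0$ and $\rho_\varepsilon=\varepsilon^{1/(m-1)}$. By (7), $1+\Lambda_\alpha\asymp1+\Lambda(w)$ with $w=1_\omega(\rho_\varepsilon+|x|)^{1-m}$.

If $n=1$, then $\Lambda(w)\asymp\int w\asymp\rho_\varepsilon^{2-m}$.

If $n\ge3$, Hardy's inequality gives $\Lambda(w)\le C\max\{1,\rho_\varepsilon^{3-m}\}$. For $m>3$, a bump function of radius $\rho_\varepsilon$ shows that this is sharp.

If $n=2$, we sum the inequality $\int_{|x|<\rho}\varphi^2\le C\rho^2\log(C/\rho)\int_\Omega|\nabla\varphi|^2$ over dyadic radii $\rho\ge\rho_\varepsilon$ with weights $\rho^{1-m}$. This bounds $\Lambda(w)$ by $C$, $CL^2$ and $C\rho_\varepsilon^{3-m}L$ for $m<3$, $m=3$ and $m>3$, respectively. The last two bounds are attained, up to constants, by $\varphi=\log_+(\rho_0/\max\{|x|,\rho_\varepsilon\})$, where $\rho_0$ is the radius of $\omega$.

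In every case $\Lambda_\alpha$ is either bounded or grows faster than $L^{3/2}$. Theorem 2 and the identity $\rho_\varepsilon^{1-m}=\varepsilon^{-1}$ give the table. □

*Example 1.* Let $\mathcal A=\{t\ge t_0+h(|x-x_0|)\}$ with $0<t_0<T$. Here $h(0)=0$, $h$ is nondecreasing and smooth away from $0$, $h'>0$ wherever $h>0$, and $h(|x-x_0|)>T$ on $\partial\Omega$. Taking $h(\rho)=\rho^m$ or $h=0$ near the origin produces every order $\alpha^{-p}$ with $\frac14\le p\le\frac12$, with an additional logarithm for intermediate $p$ when $n=2$. The mirror images of these sets under $t\mapsto T-t$ have $v=0$. For all of them $\kappa_\alpha\asymp\alpha^{-1/4}$.

## 5 Conclusions

For a fixed smooth interface as in Assumption 2, the condition number of the two-solve preconditioner is determined, up to constants and an additive logarithmic term, by a capacitary norm of the growth speed of the active set. The order $\alpha^{-1/4}$ found in [16] for cylinder-like sets cannot be improved. It survives arbitrarily fast shrinking and, for $n\ge2$, all generic changes of topology. It is lost when the control reaches its bound almost simultaneously on a set that is large relative to its capacity.

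The analysis covers distributed observation and exact solves in function space. It does not address the effect of discretization or of inexact parareal solves, and its constants may deteriorate along a family of active sets that degenerates with $\alpha$.
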